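# A short convergence proof for the alternating feedback iteration in a class of optimal control problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Sandal and Berge (2004) compute feedback policies for a renewable capital stock by an alternating iteration. Their main theorem says that the iteration, started at the natural growth function, converges to the unique admissible solution if the right-hand side produced by the first iterate is positive away from the reference state. We give a short, self-contained proof for a rent function that is twice continuously differentiable, with negative second derivative in the control. The proof has two lemmas. The second excludes cycles of period two, a step missing from the original argument. Under the same assumptions every infinite admissible sequence of iterates has the same limit. Examples show that neither the positivity condition nor the continuity of the second derivatives can be omitted.

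JEL classification: C61; C63; Q20

Keywords: Feedback Control; Alternating Iteration; Order-Reversing Maps

## 1 Introduction

For a discounted control problem with one state and one control, Sandal and Berge (2004) write the equation for the feedback policy as $M(x,u)=N(x)[u]$, where $M$ is a function and $N$ an integral functional. They solve it by the scheme $M(x,u_{n+1})=N(x)[u_n]$. Their main result, Proposition 4 of that paper, is that the admissible sequence starting at the growth function converges to the unique admissible solution when $N(x)[u_1]>0$ away from the reference state.

The only earlier argument we know of is theirs. It passes through four lemmas, three preparatory propositions and two notions of sub and super solution. It shows that the even and the odd iterates have limits, and then identifies these limits by uniqueness. That last step is incomplete. Passing to the limit shows that the scheme *exchanges* the two limits, not that it fixes either of them.

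Here a change of variables makes all the order properties immediate, and one differential inequality shows that the two limits coincide. We use no result of the original paper, and only standard facts of elementary real analysis.

Two points about the statement should be made at once. First, we read "twice differentiable" as $C^2$. Section 3.2 shows that the theorem is false under the weaker reading. Second, Proposition 5 of Sandal and Berge claims convergence of every infinite admissible sequence, with no condition on $u_1$. Section 3.1 refutes this. We prove the claim under the hypothesis of the main theorem.

The scheme, its order reversal and the error bound are due to Sandal and Berge. Reducing convergence to a coupled pair of equations is standard for mixed monotone operators (Guo and Lakshmikantham 1987). For Picard iterations, Müller (1927) showed that uniqueness does not imply convergence, and Ziebur (1962, 1965) derived convergence from uniqueness for an associated problem. Our contribution is the treatment of the coupled pair in Lemma 2. Its last step is the familiar finite-time extinction argument for a sublinear differential inequality, applied to a product of two unknowns. For another use of such products, see Mierczyński (2013).

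## 2 The Model

The underlying problem is

$$\max_u\int_0^\infty e^{-\delta t}\,\Pi(x,u)\,dt\,,\qquad \dot x=f(x)-u\,. \tag{1}$$

The stock $x$ and the harvest rate $u$ range over closed intervals $X$ and $U$. The growth function $f:X\to U$ is continuous, and $\delta\ge0$.

### 2.1 The Feedback Equation

Let $x^*\in X$ be the reference state, and put $S(x)=\Pi(x,f(x))$ and

$$M(x,u)=\Pi(x,u)+\{f(x)-u\}\,\Pi_u(x,u)-S(x)\,, \tag{2}$$

$$N(x)[u]=S(x^*)-S(x)+\delta\int_{x^*}^x\Pi_u(\xi,u(\xi))\,d\xi\,. \tag{3}$$

The theorem concerns the equation

$$M(x,u(x))=N(x)[u] \tag{4}$$

and the scheme

$$M(x,u_{n+1}(x))=N(x)[u_n]\,. \tag{5}$$

Problem (1) plays no further part.

#### 2.1.1 Definitions and assumptions

**Definition 1** *Admissible controls*

A control $u:X\to U$ is admissible if it is bounded, is continuously differentiable outside a finite set, and satisfies $(x-x^*)\{u(x)-f(x)\}\ge0$.

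We work with the following assumptions.

**A1** $\Pi$ is $C^2$, with $\Pi_u\ge0$ and $\Pi_{uu}<0$.

**A2** $\psi(x)\stackrel{def}{=}N(x)[f]$ is positive for $x\ne x^*$.

**A3** The seed $u_0=f$ is admissible and has an admissible first iterate $u_1$, and $N(x)[u_1]>0$ for $x\neq x^*$.

A1 and A2 are the standing assumptions of Sandal and Berge, and A3 is the hypothesis of their Proposition 4. The point $x^*$ must be excluded in A3 because $N(x^*)[u]=0$ for every $u$. The sign of $\Pi_u$ will not be used.

#### 2.1.2 Monotonicity and uniqueness

The two sides of $x^*$ do not interact, and one calculation covers both. Fix a sign $\sigma=\pm1$ and write

$$x=x^*+\sigma r\,,\qquad u=f(x)+\sigma y\,,\qquad h(r,s)=-\Pi_{uu}(x,f(x)+\sigma s)>0\,,$$

with $r\ge0$. An admissible control becomes a function $y(r)\ge0$. (The value of a seed at the single point $r=0$ is immaterial.) Since $M(x,f(x))=0$ and $M_u=(f-u)\Pi_{uu}$, Eqs. (2) and (3) become

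$$M(y)=\int_0^y s\,h(r,s)\,ds\,,\qquad N[y]=\psi-\delta\int_0^r\!\!\int_0^{y(\xi)}h(\xi,s)\,ds\,d\xi\,, \tag{6}$$

where the dependence on $r$ is suppressed on the left. Thus $M$ is strictly increasing in $y$, and $N$ reverses order. A prime will denote $d/dr$.

**Proposition 1** *Uniqueness*

Under A1, Eq. (4) has at most one admissible solution.

**Proof:** Let $y,z$ be solutions. The locally Lipschitz function $E=N[y]-N[z]=M(y)-M(z)$ has the sign of $y-z$, while $E'=-\delta\int_z^y h\,ds$ almost everywhere. Hence $(E^2)'\le0$. As $E(0)=0$, we get $E\equiv0$ and $y=z$. □

#### 2.1.3 The iteration map

For the rest of Section 2 we assume A1–A3. Let $g(r)$ correspond to $u_1$, so that

$$M(g)=N[0]\,,\qquad N[g]>0\quad\text{for } r>0\,. \tag{7}$$

**Lemma 1** *One step of the scheme*

For each measurable $y$ with $0\le y\le g$ there is exactly one function $Ty\ge0$ with $M(Ty)=N[y]$. It is continuous, vanishes at $r=0$, and satisfies $0<Ty\le g$ for $r>0$. The map $T$ reverses order. If $y$ is continuous, then $Ty$ is $C^1$ outside a finite set.

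**Proof:** By Eqs. (6) and (7),

$$M(0)=0\le N[g]\le N[y]\le N[0]=M(g)\,.$$

The first inequality is strict for $r>0$, and all terms vanish at $r=0$. Since $M$ is continuous and strictly increasing in $y$, this gives existence, uniqueness and the bounds. Order reversal is inherited from $N$.

The function $N[y]$ is continuous and $Ty$ is bounded. If $r_k\to r$, every limit point of $Ty(r_k)$ solves the equation at $r$ and so equals $Ty(r)$. Hence $Ty$ is continuous.

If $y$ is continuous, then $M$ and $N[y]$ are $C^1$ wherever $f$ is, by Eqs. (2) and (3). For $r>0$ the derivative $M_y=yh$ is positive at $Ty$, so the implicit function theorem gives the last claim. □

In particular $g=T0$ is continuous and $g(0)=0$.

#### 2.1.4 Convergence of the alternating sequence

**Lemma 2** *No cycles of period two*

Let $0\le p\le q\le g$ be measurable, with $p=Tq$ and $q=Tp$. Then $p=q$.

**Proof:** If $\delta=0$, then $T$ is constant, so let $\delta>0$. By Lemma 1, $p$ and $q$ are continuous, and positive for $r>0$. Consider the three gaps

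$$P=N[0]-N[p]\,,\qquad D=N[p]-N[q]\,,\qquad G=N[q]-N[g]\,,$$

which vanish at $r=0$. By Eq. (6),

$$P'=\delta\int_0^p h\,ds\,,\qquad D'=\delta\int_p^q h\,ds\,,\qquad G'=\delta\int_q^g h\,ds\,. \tag{8}$$

Since $N[0]=M(g)$, $N[p]=M(q)$, $N[q]=M(p)$ and $N[g]\ge0$, we also have

$$P=\int_q^g s\,h\,ds\,,\qquad D=\int_p^q s\,h\,ds\,,\qquad G\le\int_0^p s\,h\,ds\,. \tag{9}$$

In particular $0\le D'\le\delta D/p$ for $r>0$. If $D$ vanishes at some $r>0$, it vanishes before that point by monotonicity and after it by Gronwall's inequality. Then $p=q$.

Suppose instead that $D>0$ for all $r>0$. For such $r$ we have $q>p$, so $D'>0$. Also $p>0$ gives $P>0$, hence $g>q$, hence $G>0$. We may therefore take $\tau=\ln D$ as the independent variable, with $\tau\to-\infty$ as $r\to0$. We shall show that

$$W=\frac{PG}{D^2}\quad\text{satisfies}\quad\frac{d}{d\tau}W^{1/10}\ge\frac1{900}\quad\text{for all small } r>0\,. \tag{10}$$

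This is a contradiction, since $W^{1/10}$ would become negative as $\tau\to-\infty$.

To prove Eq. (10), put

$$A=\frac{10}{9}\,\frac{P'}{D'}\,\frac DP\,,\qquad B=\frac{10}{9}\,\frac{G'}{D'}\,\frac DG\,,\qquad L=A+B\,,$$

so that $d\ln W/d\tau=\frac9{10}L-2$. Since $h$ is continuous and positive and $g(r)\to0$, for small $r$ the values of $h(r,\cdot)$ on $[0,g(r)]$ differ by a factor of at most $\sqrt{10/9}$. Replacing $h$ by $1$ changes a quotient of two integrals in Eq. (8), or in Eq. (9), by at most this factor. Hence

$$A\ge\frac{p(p+q)}{g^2-q^2}\,,\qquad B\ge\frac{(g-q)(p+q)}{p^2}\,,\qquad ABW\ge\frac{p(g-q)}{(q-p)^2}\,.$$

In terms of $a=p/(p+q)\in(0,\frac12]$ and $b=(g-q)/(p+q)>0$, these give

$$a\le Ab\,(2-2a+b)\,,\qquad b\le Ba^2\,,\qquad ab\le ABW\,. \tag{11}$$

Insert the second inequality in the first and divide by $a$:

$$1\le AB\,\{2a(1-a)+Ba^3\}\le\frac{L^2}{4}\Big(\frac12+\frac L8\Big)\,.$$

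At $L=\frac94$ the right side is $\frac{2025}{2048}<1$. Thus $L>\frac94$, and

$$\frac{d\ln W}{d\tau}\ge\frac{9}{10}L-\frac89L=\frac{L}{90}\,. \tag{12}$$

Since $L>2$, we also have $2-2a+b\le L(1-a+a^2)\le L$. Eq. (11) then gives $a\le L^2b\le L^3a^2$, and so

$$a\ge L^{-3}\,,\qquad b\ge L^{-5}\,,\qquad W\ge ab\,L^{-2}\ge L^{-10}\,.$$

Together with Eq. (12) this yields $dW^{1/10}/d\tau\ge W^{1/10}L/900\ge1/900$, which is Eq. (10). □

We can now prove the main theorem.

**Proposition 2** *Convergence and error control*

Assume A1–A3.

1. Eq. (5) with $u_0=f$ defines a unique infinite admissible sequence. It converges, uniformly on compact subsets of $X$, to the unique admissible solution $u^*$ of Eq. (4).

2. The solution $u^*$ lies between $u_n$ and $u_{n+1}$ for every $n$. Hence
$$\big|u^*-\tfrac12(u_n+u_{n+1})\big|\le\tfrac12\,|u_n-u_{n+1}|\,, \tag{13}$$
with strict inequality if $\delta>0$ and $x\ne x^*$.

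3. If $v_0,v_1,\dots$ is any infinite admissible sequence obeying Eq. (5), then $v_{n+1}$ lies between $u_n$ and $u_{n+1}$. Hence $v_n\to u^*$, uniformly on compact subsets of $X$.

**Proof:** It suffices to treat one side of $x^*$.

1. By Lemma 1 the sequence is $y_n=T^n0$, and its members are continuous and admissible. Apply $T$ repeatedly to $y_0\le y_2$ and to $y_0\le y_1$. This shows that the even terms increase to a limit $p$, that the odd terms decrease to a limit $q$, and that $0\le p\le q\le g$. Dominated convergence in $M(y_{n+1})=N[y_n]$ gives $p=Tq$ and $q=Tp$.

   By Lemma 2, $p=q$. The common limit $y^*$ satisfies $y^*=Ty^*$, so by Lemma 1 it is continuous, and then admissible. It is the only admissible solution by Proposition 1. Dini's theorem, applied to the even and to the odd terms, gives uniform convergence on compact sets.

2. Apply $T^n$ to $y_0\le y^*\le y_1$. If $\delta>0$, Eq. (6) shows that $T$ turns an inequality that is strict for all $r>0$ into the opposite strict inequality. Since $y^*>y_0$ for $r>0$, no $y_n$ meets $y^*$ there.

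3. Let $z_n\ge0$ correspond to $v_n$. Then $M(z_1)=N[z_0]\le N[0]=M(y_1)$, so $y_0\le z_1\le y_1$. Apply $T^n$. □

## 3 Examples on the role of the assumptions

The proof is complete. The following examples explain the form of the statement. In both, $f=0$ and $x^*=0$.

### 3.1 A quadratic model

Let $X=[-1,1]$, $U=[-7,7]$ and

$$\Pi(x,u)=14(u+\delta x)-u^2-49x^2\,.$$

Then A1 and A2 hold, with

$$M(x,u)=u^2\,,\qquad N(x)[u]=49x^2-2\delta\int_0^xu(\xi)\,d\xi\,.$$

On controls $u_n=c_nx$ with $0\le c_n\le7$ the scheme reads $c_{n+1}^2=49-\delta c_n$.

For $\delta=8$ the unique admissible solution is $(\sqrt{65}-4)x$. Yet

$$3x,\ 5x,\ 3x,\ 5x,\ \dots$$

is an infinite admissible sequence of iterates. This disproves Proposition 5 of Sandal and Berge as stated.

For $\delta=7$ the seed $f$ produces $0,\,7x,\,0,\,7x,\dots$, and $N(x)[u_1]\equiv0$. Thus the inequality in A3 cannot be weakened to $N(x)[u_1]\ge0$.

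### 3.2 A rent with a discontinuous second derivative

Let $X=[-\frac1{10},\frac1{10}]$, $U=[-1,1]$ and $\delta=1$. Put $w(x)=e^{-2/|x|}$ and $\eta(x)=2w(x)/x^4$, both extended by zero at $x=0$. These functions are smooth, and $0<\eta<1$ on $X\setminus\{0\}$.

Choose a smooth, even, convex function $\phi$ that vanishes on $[-1,1]$ and equals $s^2/2$ for $|s|\ge3$. This is possible because $\phi'$ need only rise from $0$ to $3$ on $[1,3]$ with integral $\frac92$, and $0<\frac92<6$. Define

$$\Phi(x,u)=\tfrac12\eta u^2+(1-\eta)\,x^4\phi(u/x^2)\,,\qquad\Phi(0,u)=\tfrac12u^2\,,$$

$$\Pi(x,u)=u+x-\tfrac12x^2-w(x)-\Phi(x,u)\,.$$

The function $\Phi-\frac12u^2$ vanishes for $|u|\ge3x^2$, and its gradient is $O(x^2)$. Hence $\Pi$ is smooth away from the origin and twice differentiable at the origin. Also $\Pi_{uu}<0$ and $\Pi_u\ge\Pi_u(x,1)=0$ on $X\times U$, and $\psi=\frac12x^2+w$. So A1 and A2 hold, apart from the continuity of the second derivatives at one point.

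By symmetry we take $x>0$, where

$$M=u\Phi_u-\Phi\,,\qquad N[u]=\tfrac12x^2+w-\int_0^x\Phi_u(\xi,u(\xi))\,d\xi\,.$$

The first iterate is $u_1=\sqrt{x^2+2w}$. It satisfies $\Phi_u(x,u_1)=u_1\le x+w/x<x+w'$, so $N[u_1]>0$ and A3 holds. The proof of Lemma 1 needs second derivatives only for $x\ne0$, so all iterates exist and are admissible.

For $u=x^2$ we find $\Phi_u=w'$, $M=w$ and $N=\frac12x^2$. For $u=x$ we find $\Phi_u=x$, $M=\frac12x^2$ and $N=w$. The scheme therefore exchanges these two controls. Since $u_0\le x^2$, order reversal gives

$$u_{2n}\le x^2<x\le u_{2n+1}\qquad\text{for all } n\,,$$

and the sequence does not converge.

## 4 Summary and discussion

When a control is measured by its distance from the growth function, $M$ and $N$ are expressed through one positive weight, Eq. (6). The order properties, uniqueness and the bracketing of the solution follow directly from this.

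What remains is to exclude a cycle of period two. Gronwall's inequality shows that such a cycle can only open at the reference state, and Eq. (10) shows that it cannot open there. The positivity of $N[u_1]$ enters through $p>0$ and the bound on $G$ in Eq. (9). The continuity of $\Pi_{uu}$ makes the weight nearly constant near the reference state. The examples show that a cycle can occur if either condition is dropped. We make no claim about the rate of convergence, but under A1–A3 the error is bounded at every step by Eq. (13).
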